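# On the Limit Points of Full LOLA

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a minmax problem, one player minimizes a cost that a second player maximizes. Learning with Opponent Learning Awareness (LOLA) [2] lets the minimizer anticipate the next move of the maximizer. Chinchilla [1] proposed a version without linearization, Full LOLA, which also allows convex constraints and scaling matrices. The main result of [1] states that every limit point of the method is stationary, with constant or Armijo step sizes and with no convexity or concavity assumption.

We cannot give a simpler proof of this result at full strength, because **it is false under both step size rules**. This note disproves it and gives short proofs of two corrected versions. We are not aware of an earlier correction.

Cycling is well documented for other methods. Bailey, Gidel and Piliouras [3] showed that alternating gradient descent ascent conserves a quadratic energy on bilinear games, and our counterexample adapts their identity. Letcher [4] constructed a zero-sum game on which standard LOLA and several other algorithms cycle for small steps. Hsieh, Mertikopoulos and Cevher [5] exhibited nonstationary attractors for a large class of schemes. What must be added here is an example that meets the particular descent and Armijo conditions of [1].

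Positive results usually assume more about the maximization. For strongly concave problems, Lin, Jin and Jordan [6] analyze gradient descent ascent with a slow minimizer, and Ma, Xiao and Zhang [7] develop line searches. The form of our potential function comes from Yang, Kiyavash and He [8]. Our treatment of rejected Armijo steps is the classical one [9], also followed in [1].

**Statement of Contributions:** Section 2 recalls the method and the claims of [1]. Section 3 refutes all of them with the single function $xy-x^2$, for arbitrarily small steps and every choice of Armijo parameters. Section 4 shows that a limit point is stationary exactly when the steps vanish along the corresponding subsequence. It then shows that the steps do vanish if the cost is strongly concave in $y$ and the minimizer is slow enough. The proofs are collected in the Appendix and use no result of [1].

**Notation:** A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. We write $z=(x,y)$. The symbols $\nabla_xf$ and $\nabla_yf$ always denote partial gradients.

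## 2 Problem statement

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be nonempty, closed and convex, and let $f$ be continuously differentiable on $\mathcal X\times\mathcal Y$. The problem is $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$.

### 2.1 Stationary points and local minmax

A point $\bar z=(\bar x,\bar y)$ is *stationary* if

$$\nabla_yf(\bar z)'(v-\bar y)\le0\quad\forall v\in\mathcal Y,\tag{1a}$$

$$\nabla_xf(\bar z)'(u-\bar x)\ge0\quad\forall u\in\mathcal X.\tag{1b}$$

These are the first order necessary conditions for a *local minmax* [10]. As stated in [1], that notion asks for a positive function $h$, with $h(\delta)\to0$ as $\delta\to0$, such that

$$f(\bar x,y)\le f(\bar z)\le\max_{v\in\mathcal Y:\,\|v-\bar y\|\le h(\delta)}f(x,v)$$

for all small $\delta>0$ and all feasible $x,y$ with $\|x-\bar x\|\le\delta$ and $\|y-\bar y\|\le h(\delta)$.

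### 2.2 Full descent ascent algorithms

Given positive definite matrices $A(z)$ and $B(z)$, the maximizer uses the direction

$$d_y(z)=\arg\max_{d:\,y+d\in\mathcal Y}\ \nabla_yf(z)'d-\tfrac12d'B(z)d.\tag{2}$$

The minimizer works with the anticipated cost $\hat f_\beta(x,y)=f(x,y+\beta d_y(x,y))$, whose gradient in $x$ we call $g_\beta$. Its direction is

$$d_x^\beta(z)=\arg\min_{d:\,x+d\in\mathcal X}\ g_\beta(z)'d+\tfrac12d'A(z)d.\tag{3}$$

The iteration is

$$x^{k+1}=x^k+\alpha^kd_x^{\beta^k}(z^k),\qquad y^{k+1}=y^k+\beta^kd_y(x^{k+1},y^k).\tag{4}$$

The *constant rule* takes $\alpha^k=\beta^k=1$. The *Armijo rule* (Algorithm 1 of [1]) has parameters $\sigma_x,\sigma_y,r_x,r_y\in(0,1)$ and starts each iteration at $\alpha=\beta=1$. With $\tilde x=x^k+\alpha d_x^\beta(z^k)$ and $\tilde d=d_y(\tilde x,y^k)$, it tests

$$\hat f_\beta(\tilde x,y^k)-\hat f_\beta(z^k)\le\sigma_x\alpha\,g_\beta(z^k)'d_x^\beta(z^k),\tag{5a}$$

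$$f(\tilde x,y^k+\beta\tilde d)-f(\tilde x,y^k)\ge\sigma_y\beta\,\nabla_yf(\tilde x,y^k)'\tilde d.\tag{5b}$$

It multiplies $\alpha$ by $r_x$ if (5a) fails and $\beta$ by $r_y$ if (5b) fails, and repeats until both tests pass.

A sequence is a *full descent ascent sequence* if, for every $k$,

$$f(x^{k+1},y^k)\le f(z^{k+1})\le\hat f_{\beta^k}(z^k),\tag{6}$$

with at least one strict inequality.

**Assumption 1** *The matrices $A(z)$ and $B(z)$ are symmetric, with eigenvalues in fixed intervals $[a,\bar a]$ and $[b,\bar b]$, where $a,b>0$. The gradient $g_\beta(z)$ exists and is continuous in $(z,\beta)$, where $\beta=1$ for the constant rule and $\beta\in[0,1]$ for the Armijo rule.* □

This is the standing assumption of [1], made uniform over trial points and trial values of $\beta$.

### 2.3 The claims under study

Theorems 1, 2 and 3 of [1] assert the following.

**Claim A.** Let $A$ and $B$ be constant, and let $\nabla_xf$ and $\nabla_yf$ have Lipschitz constants $L_x$ and $L_y$. Suppose that

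$$\lambda_{min}(B)>\tfrac12L_y,\qquad\lambda_{min}(A)>\tfrac12L_x\sqrt{1+\lambda_{min}(B)L_y^2}.\tag{7}$$

Then every limit point of a full descent ascent sequence generated by the constant rule is stationary.

**Claim B.** Every limit point of a sequence generated by the Armijo rule is stationary.

**Claim C.** In either setting, a sequence that comes close enough to an isolated local minmax, which is locally the only stationary point, converges to it.

Two points of reading should be recorded. First, the Lipschitz inequalities in [1] are strict, so we impose them only on distinct points, since otherwise no function satisfies them. Second, the printed loop of Algorithm 1 stops when either test passes, while the surrounding text requires both. We follow the text. This choice does not affect the counterexample, in which the first trial passes both tests.

## 3 Full descent ascent sequences that do not converge

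**Theorem 1 (Counterexample)** *Let $\mathcal X=[-1,1]$, $\mathcal Y=\mathbb R$ and*

$$f(x,y)=xy-x^2.$$

*The origin is the only stationary point, and it is a local minmax. Take any scalars $A,B\ge1$, any Armijo parameters and any $z^0\ne0$. The two step size rules generate the same full descent ascent sequence. This sequence is bounded, and none of its limit points is stationary.* □

The example satisfies Assumption 1, and the strict Lipschitz inequalities hold with $L_x=3$ and $L_y=3/2$. For each $B\ge1$, condition (7) holds for all large $A$, for instance with $B=1$ and $A=3$. Hence **Claims A, B and C are false**. They cannot be repaired by requiring $A$, $B$ or $A/B$ to be larger.

The mechanism is clearest for $B=1$. Then $\hat f_1(x,y)=xy$, so Full LOLA on $f$ is alternating gradient descent ascent on the bilinear game of [3]. In this case the example also works with $\mathcal X=\mathbb R$. For $A=B=1$, one obtains the cycle

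$$(1,0)\to(1,1)\to(0,1)\to(-1,0)\to(-1,-1)\to(0,-1)\to(1,0).$$

**Remark 1 (The gap in the original proofs)** The proofs of Claims A and B assert that $f(z^{k+1})-f(x^{k+1},y^k)\to0$ along a convergent subsequence. In minimization, the analogous fact follows from monotonicity of the cost. Inequalities (6) do not compare $f(z^{k+1})$ with $f(z^k)$, so they give no such monotonicity. In the cycle above, the difference equals $1$ at every visit to $(1,0)$. □

**Remark 2 (Convex-concave costs)** Claim A fails even for $f=xy$ on $\mathbb R^2$. With $B=1$ and $L_x=L_y=21/20$, condition (7) reads $A>609/800$, and $g_1=y+2x$. For $A=5/4$, the iterates alternate between $(2,1)$ and $(-2,-1)$, and (6) reads $-2<2<6$. For $A=4/5$, the step of the minimizer increases $\hat f_1$ by $(A^{-2}-A^{-1})(y+2x)^2$. Thus (7) does not imply (6) either, although Theorem 1 of [1] lists (6) among its conclusions. □

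## 4 Asymptotic convergence

The first corrected statement identifies the missing hypothesis. It covers both rules and variable matrices, and needs no convexity, concavity or step size bound.

**Theorem 2 (Vanishing steps)** *Suppose that Assumption 1 holds and $\nabla_yf$ is locally Lipschitz. Then the Armijo backtracking always terminates. Let $\{z^k\}$ be generated by either rule, and let $z^k\to\bar z$ along a subsequence $\mathcal K$. Then $\bar z$ is stationary if and only if $z^{k+1}-z^k\to0$ along $\mathcal K$. In particular, the limit of a convergent sequence is stationary.* □

The Lipschitz hypothesis is already part of Claim A. It is absent from Claim B, but it cannot simply be dropped.

**Remark 3 (A nonstationary fixed point)** Let $p=(1+\sqrt5)/2$, so that $p(p-1)=1$. Take $\mathcal X=\mathcal Y=[0,\infty)$, $A=B=1$ and $f=(w^p-x)/p$, where $w=x+y$. Then $d_y=w^{p-1}$ and

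$$\hat f_\beta=\big(w(\beta+w^{2-p})^p-x\big)/p,$$

so Assumption 1 holds. At the origin, $d_y=0$ and $g_1=0$, so both rules stay there forever. Yet $\nabla_xf(0,0)=-1/p$, which violates (1b). □

The second statement recovers the conclusion of Claims A and B from conditions that can be checked in advance.

**Theorem 3 (Strongly concave maximization)** *Suppose that Assumption 1 holds, that $B$ is constant, and that $\nabla_xf$ and $\nabla_yf$ have Lipschitz constants $L_x,L_y>0$. Suppose that $f(x,\cdot)$ is $\mu$-strongly concave for every $x$, with $\mu>0$. For the constant rule, assume $b>L_y/2$ and set $\kappa=b-L_y/2$. For the Armijo rule, set $\kappa=\sigma_yb\min\{1,2br_y(1-\sigma_y)/L_y\}$. With $L=\max\{L_x,L_y\}$, define*

$$K=L\Big(3+(L+\bar b)\Big(\frac1b+\frac2\mu\Big)\Big),\qquad a_0=\frac{3L}2+\frac{L^2}\mu+\frac{KL}b+\frac{K^2}{2\kappa}.$$

*If $a>a_0$, then every limit point of $\{z^k\}$ is stationary.* □

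For $B=LI$, the threshold $a_0$ is of order $L^3/\mu^2$, which matches the step size scaling in [6]. We have not optimized the constants. Strong concavity cannot be relaxed to concavity, since the cost in Theorem 1 is linear in $y$.

## 5 Conclusion

Full descent ascent directions do not by themselves force limit points to be stationary, even with small steps or an Armijo search. Under a local Lipschitz condition, the missing property is exactly that the steps vanish. Strong concavity and a slow minimizer supply this property. We have not determined the smallest valid threshold in Theorem 3.

## Appendix - Proofs of Theorems

**Theorem 1 (Counterexample)**

*Proof.* Since $\mathcal Y=\mathbb R$, condition (1a) forces $x=0$. This is interior to $\mathcal X$, so (1b) forces $y=0$. The origin is a local minmax with $h(\delta)=\delta$, because $f(0,y)=0=f(x,x)$.

Put $\gamma=1-1/B\in[0,1)$. Then $d_y=x/B$, $\hat f_1=xy-\gamma x^2$ and $g_1=y-2\gamma x$. A unit step maps $z=(x,y)$ to $z_+=(x_+,y_+)$, where

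$$x_+=\Pi\Big(\frac{(A+2\gamma)x-y}A\Big),\qquad y_+=y+\frac{x_+}B,\tag{8}$$

and $\Pi$ is the projection onto $[-1,1]$.

*Both tests accept the unit step.* Let $s=x_+-x$. Optimality in (3) gives $g_1s\le-As^2$. Therefore

$$\hat f_1(x_+,y)-\hat f_1(x,y)=g_1s-\gamma s^2\le\sigma_xg_1s\le-\sigma_xAs^2,$$

$$f(z_+)-f(x_+,y)=x_+^2/B=\nabla_yf(x_+,y)\,d_y(x_+,y)\ge0.$$

These relations give (5a), (5b) and (6). One inequality in (6) is strict unless $s=x_+=0$, and by (8) this happens only for $z=0$.

*The iterates stay away from the origin.* Let

$$Q(z)=(A+\gamma)x^2-xy+By^2\ge\tfrac12\|z\|^2.$$

Substituting $y_+=y+x_+/B$ gives $Q(z_+)=(A+\gamma)x_+^2+x_+y+By^2$. If $|x_+|<1$, then (8) gives $A(x_+-x)+y=2\gamma x$, and so

$$Q(z_+)-Q(z)=(x_++x)\big((A+\gamma)(x_+-x)+y\big)=\gamma(x_++x)^2\ge0.$$

If $|x_+|=1$, then $Q(z_+)\ge1/2$. By induction, $Q(z^k)\ge\min\{Q(z^0),1/2\}>0$. Thus the origin is neither an iterate nor a limit point.

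*The iterates are bounded.* We always have $|y_+-y|\le1$. If $|y|\ge A+2$, then (8) gives $x_+y\le0$, so $|y_+|\le|y|$. Hence $|y^k|\le\max\{|y^0|,A+3\}$. ■

The remaining proofs use two lemmas. Both (2) and (3) minimize $q'd+\frac12d'Md$ subject to $w+d\in C$, where $C$ is closed and convex and $w\in C$. The solution satisfies

$$(q+Md)'(u-w-d)\ge0\quad\forall u\in C.\tag{9}$$

Taking $u=w$ yields

$$a\|d_x^\beta\|^2\le-g_\beta'd_x^\beta,\qquad b\|d_y\|^2\le\nabla_yf'd_y.\tag{10}$$

For the maximizer, we write (9) as

$$\nu(z)'(v-y-d_y(z))\le0\quad\forall v\in\mathcal Y,\qquad\text{where }\nu(z)=\nabla_yf(z)-B(z)d_y(z).\tag{11}$$

**Lemma 1 (Vanishing directions)** *Let $d^k$ solve the subproblem with data $(w^k,q^k,M^k)$. Suppose that $w^k\to w$, that $q^k\to q$, and that the eigenvalues of $M^k$ lie in a fixed interval $[c,\bar c]$ with $c>0$. Then $d^k\to0$ if and only if $q'(u-w)\ge0$ for all $u\in C$.* □

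*Proof.* If $d^k\to0$, pass to the limit in (9). Conversely, (9) gives $c\|d^k\|^2\le-(q^k)'d^k$, so $d^k$ is bounded. Since $w^k+d^k\in C$, we get $c\|d^k\|^2\le-q'(w^k+d^k-w)+o(1)\le o(1)$. ■

The next lemma bounds the effect of anticipation by the length of the maximizer's direction. It does not require $d_y$ to be differentiable.

**Lemma 2 (Effect of anticipation)** *Fix $z=(x,y)$, and put $d=d_y(z)$ and $w=y+\beta d$. Suppose that $B$ is constant or that $d=0$. If $\nabla_yf$ is $L$-Lipschitz near the segment from $(x,y)$ to $(x,y+d)$, then*

$$\big|(g_\beta(z)-\nabla_xf(x,w))'(u-x)\big|\le\frac{L(L+\bar b)}b\,\|d\|\,\|u-x\|\quad\forall u\in\mathcal X.$$

*If $\nabla_yf$ is $L$-Lipschitz everywhere, then also $\|d_y(u,y)-d\|\le L\|u-x\|/b$ for all $u\in\mathcal X$.* □

*Proof.* Put $t=\|u-x\|$ and $\Delta=d_y(u,y)-d$. In the local case, take $u$ close to $x$. By (11), $\nu(z)'\Delta\le0\le\nu(u,y)'\Delta$. Under either hypothesis, $B(z)d=B(u,y)d$. Hence

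$$0\le-\nu(z)'\Delta\le(\nu(u,y)-\nu(z))'\Delta\le Lt\|\Delta\|-b\|\Delta\|^2.$$

This gives $\|\Delta\|\le Lt/b$ and $\nu(z)'\Delta=O(t^2)$. Expanding $f(u,w+\beta\Delta)$ at $(x,w)$, we obtain

$$\hat f_\beta(u,y)-\hat f_\beta(z)=\nabla_xf(x,w)'(u-x)+\beta\big(\nabla_yf(x,w)-\nu(z)\big)'\Delta+o(t).$$

Moreover, $\|\nabla_yf(x,w)-\nu(z)\|\le(L+\bar b)\|d\|$. Divide by $t$ and let $u\to x$ along any segment in $\mathcal X$. The first inequality follows because it is homogeneous in $u-x$. ■

**Theorem 2 (Vanishing steps)**

*Proof.* *The step $\beta$ is bounded below.* Let $z^k$ range over a bounded set. By Assumption 1 and (10), the points $(\tilde x,y^k)$ and $(\tilde x,y^k+\tilde d)$ of all trials lie in a compact convex subset of $\mathcal X\times\mathcal Y$. Let $L>0$ be a Lipschitz constant of $\nabla_yf$ there. The Taylor bound for Lipschitz gradients and (10) give

$$f(\tilde x,y^k+\beta\tilde d)-f(\tilde x,y^k)\ge\Big(1-\frac{L\beta}{2b}\Big)\beta\,\nabla_yf(\tilde x,y^k)'\tilde d.\tag{12}$$

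So (5b) passes whenever $\beta\le2b(1-\sigma_y)/L$, and every trial has

$$\beta\ge\min\{1,\,2br_y(1-\sigma_y)/L\}.\tag{13}$$

In particular, only finitely many values of $\beta$ occur. Once $\beta$ stops changing, (5a) passes for all small $\alpha$, because either $d_x^\beta=0$ or $g_\beta'd_x^\beta<0$. Hence the backtracking terminates.

From now on, limits are taken along $\mathcal K$. If (1a) holds, Lemma 1 applied to a constant sequence gives $d_y(\bar z)=0$. By Lemma 2, $g_\beta(\bar z)$ and $\nabla_xf(\bar z)$ then agree on all directions $u-\bar x$ with $u\in\mathcal X$. Lemma 1 now shows that, for any fixed $\beta$ and along any subsequence of $\mathcal K$,

$$\text{under (1a):}\qquad d_x^\beta(z^k)\to0\iff\text{(1b) holds}.\tag{14}$$

*Stationarity implies vanishing steps.* If $\bar z$ is stationary, (14) gives $x^{k+1}-x^k\to0$. Then $(x^{k+1},y^k)\to\bar z$, and Lemma 1 gives $y^{k+1}-y^k\to0$.

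*Vanishing steps imply stationarity.* Suppose that $z^{k+1}-z^k\to0$. Since $\beta^k$ is bounded below, $d_y(x^{k+1},y^k)\to0$, and Lemma 1 gives (1a). By (14), it remains to find one $\beta$ and one subsequence along which $d_x^\beta(z^k)\to0$.

If $\alpha^k\not\to0$, take a subsequence on which $\alpha^k$ is bounded below and $\beta^k$ is constant. This settles the constant rule as well.

If $\alpha^k\to0$, then for large $k$ the test (5a) failed at a trial with $\alpha=\alpha^k/r_x$. Pass to a subsequence on which these trials share the same $\beta$, and put $d^k=d_x^\beta(z^k)$. The mean value theorem gives points $\xi^k$ between $x^k$ and $x^k+(\alpha^k/r_x)d^k$ such that

$$\big(g_\beta(\xi^k,y^k)-g_\beta(z^k)\big)'d^k>-(1-\sigma_x)\,g_\beta(z^k)'d^k\ge(1-\sigma_x)\,a\|d^k\|^2.$$

The directions $d^k$ are bounded and $\xi^k\to\bar x$, so the left side tends to zero. Hence $d^k\to0$. ■

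**Theorem 3 (Strongly concave maximization)**

*Proof.* Let $\Phi(x)=\max_{v\in\mathcal Y}f(x,v)$. We show that the potential

$$V(x,y)=2\Phi(x)-f(x,y),$$

of the type used in [8], decreases. Fix $k$ and write

$$z=(x,y)=z^k,\qquad s=x^{k+1}-x,\qquad d=d_y(z),\qquad d_+=d_y(x+s,y).$$

Let $y^*$ be the maximizer of $f(x,\cdot)$. We first derive two standard estimates.

Put $w=y+d$. Strong concavity, the optimality of $y^*$ and (11) give

$$\mu\|y^*-w\|^2\le\nabla_yf(x,w)'(y^*-w)\le\big(\nabla_yf(x,w)-\nu(z)\big)'(y^*-w)\le(L+\bar b)\|d\|\,\|y^*-w\|.$$

Therefore

$$\|y-y^*\|\le\Big(1+\frac{L+\bar b}\mu\Big)\|d\|.\tag{15}$$

Next, every $v\in\mathcal Y$ satisfies $f(x,v)\le\Phi(x)-\frac\mu2\|v-y^*\|^2$, and so

$$f(x+s,v)\le\Phi(x)-\tfrac\mu2\|v-y^*\|^2+\nabla_xf(x,y^*)'s+L\|v-y^*\|\,\|s\|+\tfrac L2\|s\|^2.$$

Maximizing over $v$ yields

$$\Phi(x+s)-\Phi(x)\le\nabla_xf(x,y^*)'s+\Big(\frac L2+\frac{L^2}{2\mu}\Big)\|s\|^2.\tag{16}$$

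*Step of the minimizer.* Since $\alpha^k\le1$, (10) gives $g_{\beta^k}(z)'s\le-a\|s\|^2$. Lemma 2 and the Lipschitz continuity of $\nabla_xf$ then give

$$\nabla_xf(z)'s\le-a\|s\|^2+L\Big(1+\frac{L+\bar b}b\Big)\|d\|\,\|s\|.$$

Combine this with (15), (16) and $f(x+s,y)-f(z)\ge\nabla_xf(z)'s-\frac L2\|s\|^2$ to obtain

$$\begin{aligned}V(x+s,y)-V(z)&\le\nabla_xf(z)'s+2L\|y-y^*\|\,\|s\|+\Big(\frac{3L}2+\frac{L^2}\mu\Big)\|s\|^2\\&\le-\Big(a-\frac{3L}2-\frac{L^2}\mu\Big)\|s\|^2+K\|d\|\,\|s\|.\end{aligned}$$

*Step of the maximizer.* We have

$$V(z^{k+1})-V(x+s,y)=f(x+s,y)-f(z^{k+1})\le-\kappa\|d_+\|^2.$$

For the constant rule, this follows from (10) and (12). For the Armijo rule, it follows from (5b), (10) and (13). In both cases we use the Lipschitz constant $L_y$.

*Sum of the two steps.* Lemma 2 gives $\|d\|\le\|d_+\|+L\|s\|/b$. Also, $K\|d_+\|\,\|s\|\le\frac\kappa2\|d_+\|^2+\frac{K^2}{2\kappa}\|s\|^2$. Hence

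$$V(z^{k+1})-V(z^k)\le-(a-a_0)\|s\|^2-\tfrac\kappa2\|d_+\|^2.$$

Suppose that $\{z^k\}$ has a limit point. Since $V\ge f$, the nonincreasing sequence $V(z^k)$ is bounded below along a subsequence, and therefore converges. It follows that $s\to0$ and $d_+\to0$, so $z^{k+1}-z^k\to0$. By Theorem 2, every limit point is stationary. ■
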